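# A Short Proof of the Optimal Equivalence Query Bound for Learning Multiplicity Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisht, Bshouty and Mazzawi showed that a Multiplicity Automaton (MA) of size $s$ can be learned with $\lceil s/k\rceil$ equivalence queries, at a cost in membership queries and arithmetic operations that grows like $|\Sigma|^k$. We give a short, self-contained proof of this theorem. The learner keeps its hypothesis and its counterexample fixed and performs the ordinary counterexample step $k$ times. A one-line identity shows that the step succeeds every time.

The proof improves the bounds on membership queries and arithmetic operations. Its case $k=1$ also gives their theorem on arithmetic complexity independent of the alphabet.

## 1 Introduction

Multiplicity Automata over any field can be learned in polynomial time from membership and equivalence queries [11, 4, 3]. As in Angluin's algorithm for DFA [1], the learner keeps a table of values of the target, and every counterexample raises the rank of the table by one. A target of size $s$ then costs about $s$ equivalence queries. A recent short account is in [9].

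Equivalence queries can be traded for membership queries. This was shown for DFA in [2] and studied further in [6]. For MA it is the main theorem of Bisht, Bshouty and Mazzawi [5, Theorem 7]. For a fixed $k\ge 3$ their algorithm asks at most $\lceil s/k\rceil$ equivalence queries and uses

$$O(r|\Sigma|msk+|\Sigma|^ks^2)\qquad\text{and}\qquad O\big(r|\Sigma|ms^2k+(s-r(k-1))|\Sigma|^kM(s)\big) \tag{1}$$

membership queries and arithmetic operations, respectively. Here $m$ bounds the length of the counterexamples and $M(s)$ is the cost of multiplying $s\times s$ matrices. The number $r$ counts the equivalence queries that return a counterexample, as in the proof in [5]. (If the final, successful query were counted too, the factor $s-r(k-1)$ could be negative.)

The difficulty is to raise the rank by $k$ with one counterexample. The proof in [5] compares the hypothesis with the target on a set of test words, and turns their agreement into matrix identities by a factorization argument. It then builds a nested chain of $k$ shortest prefixes, trying every letter after every prefix. Their minimality yields a pattern of zeros, which is used to triangularize a block matrix. Finally, a block inversion formula updates the hypothesis. We know of no other proof of the theorem.

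This paper contains the following.

1. **A Shorter Proof:** We add one row and one column at a time, always by the same elementary lemma. A prefix of the counterexample is tested on *all* current columns, including those just added. Then *any* passing prefix that is followed by a failing one gives a new row. The factorization argument, the chain of shortest prefixes, the triangularization and the block inversion all disappear. So does the assumption $f(\varepsilon)\ne0$ made in [5].
2. **Better Bounds:** Since no minimality is needed, binary search applies. The first terms in (1) drop to $rks\log m$ and $r(m+k\log m)s^2$. The bounds hold for every $k\geq1$, with constants independent of $k$.
3. **Arithmetic Complexity:** For $k=1$ the same proof gives the $O(ms^3)$ bound of [5, Theorem 3]. In this case our algorithm is essentially theirs.

Most of the ingredients are known. The form of the hypothesis, the single counterexample step, the inverse formula in Lemma 2 and the idea of a depth-$k$ check before each equivalence query are taken from [5], which builds on [3]. Such a check resembles the W-method of conformance testing [13, 7], which was extended to weighted automata in [10]. Binary search in a counterexample is due to Rivest and Schapire [12]; see also [8]. Reusing a counterexample is common in DFA learning, where the hypothesis is rebuilt between uses. Our contribution is the observation that, if the hypothesis is left unchanged, the check guarantees $k$ successful uses (Facts 1 and 2). We do not revisit the lower bounds of [5], and our proofs use no cited result.

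## 2 Preliminaries

### 2.1 Concept Classes

Fix a field $\mathcal F$ and, as in [5], a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. We write $\varepsilon$ for the empty word and $\Sigma^{<k}$ for the set of words of length less than $k$. Thus $|\Sigma^{<k}|\le 2|\Sigma|^{k-1}$.

A *Multiplicity Automaton* (MA) of size $s$ consists of row vectors $\beta,\gamma\in\mathcal F^s$ and an $s\times s$ matrix $\Lambda^{(\sigma)}$ for each $\sigma\in\Sigma$. It computes the function $w\mapsto\beta\Lambda^{(w)}\gamma^T$, where $\Lambda^{(w_1\cdots w_n)}=\Lambda^{(w_1)}\cdots\Lambda^{(w_n)}$ and $\Lambda^{(\varepsilon)}=I$.

An *Extended Multiplicity Automaton* (EMA) is an MA in which each $\Lambda^{(\sigma)}$ is given as an unevaluated product $A^{(\sigma)}B$ of square matrices, with $B$ independent of $\sigma$.

### 2.2 Properties of MA

Let $f$ be computed by an MA of size $s\ge1$. For lists of words $X,Y$ we write $f(XY)$ for the matrix $[f(xy)]_{x\in X,y\in Y}$ and $f(X\sigma Y)$ for $[f(x\sigma y)]_{x\in X,y\in Y}$. In the same way, for words $u$ and $c$, $f(uY)$ is a row vector and $f(Xc)$ is a column vector.

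A *table* of size $\ell$ is a pair $(X,Y)$ of lists of $\ell$ words each such that $f(XY)$ is non-singular. We allow $\ell=0$, and empty sums are $0$. To *add* the pair $(u,c)$ means to append $u$ to $X$ and $c$ to $Y$.

**Lemma 1.** *Every table has size at most $s$.*

*Proof.* Let $\beta,\Lambda,\gamma$ be an MA of size $s$ for $f$. Since $f(xy)=(\beta\Lambda^{(x)})(\Lambda^{(y)}\gamma^T)$, the matrix $f(XY)$ is the product of an $\ell\times s$ matrix and an $s\times\ell$ matrix. Its rank $\ell$ is therefore at most $s$. ∎

**Lemma 2.** *Let $(X,Y)$ be a table and $N=f(XY)$. Let $u,c$ be words and $a$ a row vector with*

$$f(uY)=aN\qquad\text{and}\qquad f(uc)\ne a\,f(Xc).$$

*Then adding $(u,c)$ gives a table. The inverse of its matrix can be computed from $N^{-1}$ and $a$ in $O(s^2)$ arithmetic operations.*

*Proof.* Put $b=f(Xc)$ and $\delta=f(uc)-ab\neq0$. The new matrix is the first factor in the identity

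$$\begin{pmatrix}N&b\\ aN&ab+\delta\end{pmatrix}
\left[\begin{pmatrix}N^{-1}&0\\0&0\end{pmatrix}+\frac1\delta\begin{pmatrix}-N^{-1}b\\1\end{pmatrix}\begin{pmatrix}-a&1\end{pmatrix}\right]
=\begin{pmatrix}I&0\\a&0\end{pmatrix}+\begin{pmatrix}0&0\\-a&1\end{pmatrix}=I.$$

The matrix in square brackets takes $O(s^2)$ operations to compute. ∎

### 2.3 The Learning Model

The learner has two kinds of access to the target $f$. A *membership query* on a word $w$ returns $f(w)$. An *equivalence query* on a hypothesis $h$ returns *yes* if $h\equiv f$, and otherwise a *counterexample* $z$ with $h(z)\ne f(z)$. The learner stores all answers, so it never repeats a membership query. It is not told $s$.

Throughout, $r$ is the number of counterexamples received and $m\ge2$ is an upper bound on their lengths. A field operation counts as one step, and $M(s)\ge s^2$.

## 3 The Algorithm and Its Analysis

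### 3.1 The Learning Algorithm for MA

Let $k\ge1$. The algorithm starts with the empty table and works in stages. A stage begins with a table $(X,Y)$ and the inverse of $N=f(XY)$.

**Step 1 (Hypothesis).** Define $h(w)=\beta\Lambda^{(w)}\gamma^T$ by

$$\beta=f(\varepsilon Y)N^{-1},\qquad \Lambda^{(\sigma)}=f(X\sigma Y)N^{-1},\qquad \gamma^T=f(X\varepsilon). \tag{2}$$

From here on $\beta,\Lambda,\gamma$ refer to this hypothesis.

**Step 2 (Check).** Let $T=\Sigma^{<k}\cdot(Y\cup\{\varepsilon\})$. Check that for all $c\in T$ and $\sigma\in\Sigma$,

$$f(c)=\beta f(Xc)\qquad\text{and}\qquad f(X\sigma c)=\Lambda^{(\sigma)}f(Xc). \tag{3}$$

By (2), each scalar equation in (3) has the form $f(uc)=a\,f(Xc)$, where $u\in\{\varepsilon\}\cup X\Sigma$ and $a=f(uY)N^{-1}$. If one of them fails, add that pair $(u,c)$ and end the stage. By Lemma 2 the result is a table.

**Step 3 (Query).** Ask an equivalence query with $h$. If the answer is *yes*, output $h$ and halt. Otherwise let $z$ be the counterexample, and let $(\hat X,\hat Y)$ be a copy of $(X,Y)$. If this table is empty, add $(z,\varepsilon)$ to the copy. This gives a table because in that case $f(z)\ne h(z)=0$.

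**Step 4 (Extension).** In this step $X$, $Y$, $h$ and $z$ stay fixed, and only $(\hat X,\hat Y)$ grows. For words $w,c$ put

$$D(w,c)=f(wc)-\beta\Lambda^{(w)}f(Xc).$$

Call $w$ *good* if $D(w,c)=0$ for every $c$ in the current set $\hat Y\cup\{\varepsilon\}$, and *bad* otherwise. Do the following $k$ times:

> Find by binary search a prefix $w\sigma$ of $z$, with $\sigma\in\Sigma$, such that $w$ is good and $w\sigma$ is bad. Take $c\in\hat Y\cup\{\varepsilon\}$ with $D(w\sigma,c)\ne0$, and add $(w,\sigma c)$ to $(\hat X,\hat Y)$.

The next stage begins with $(\hat X,\hat Y)$.

### 3.2 Correctness of the Algorithm

The purpose of the check is to let a letter move from one argument of $D$ to the other.

**Fact 1.** *In Step 4, for every $c\in T$, every word $w$ and every letter $\sigma$,*

$$D(\varepsilon,c)=0\qquad\text{and}\qquad D(w\sigma,c)=D(w,\sigma c).$$

*Proof.* The first claim is the first equation of (3). By the second equation of (3),

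$$D(w\sigma,c)-D(w,\sigma c)=\beta\Lambda^{(w)}\big(f(X\sigma c)-\Lambda^{(\sigma)}f(Xc)\big)=0. \qquad ∎$$

**Fact 2.** *Each of the $k$ iterations of Step 4 can be carried out, and after it $(\hat X,\hat Y)$ is a table.*

*Proof.* At the start of Step 4 we have $\hat Y\cup\{\varepsilon\}=Y\cup\{\varepsilon\}$. Each iteration forms its new column by putting one letter in front of a word of $\hat Y\cup\{\varepsilon\}$. Hence $\hat Y\cup\{\varepsilon\}\subseteq T$ as long as fewer than $k$ iterations have been completed.

So at the start of each iteration $\varepsilon$ is good, by Fact 1. The word $z$ is bad, since $D(z,\varepsilon)=f(z)-h(z)\ne0$. The binary search keeps a good prefix and a longer bad prefix of $z$, tests the prefix halfway between them, and replaces the one of the same kind. After at most $\lceil\log_2m\rceil$ tests it has a good $w$ and a bad $w\sigma$. No monotonicity is needed for this.

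For the chosen $c$, which lies in $T$, the goodness of $w$ and Fact 1 give

$$D(w,y)=0\ \text{ for all }y\in\hat Y,\qquad D(w,\sigma c)=D(w\sigma,c)\ne0.$$

Let $a$ be the vector $\beta\Lambda^{(w)}$ padded with zeros to length $|\hat X|$. Since $X$ is an initial segment of $\hat X$, these relations say that

$$f(w\hat Y)=a\,f(\hat X\hat Y)\qquad\text{and}\qquad f(w\sigma c)\ne a\,f(\hat X\sigma c).$$

By Lemma 2, adding $(w,\sigma c)$ gives a table. ∎

Every stage that does not halt therefore enlarges the table. By Lemma 1 the algorithm halts, and it does so only when $h\equiv f$.

### 3.3 The Complexity of the Algorithm

We can now prove the main theorem. Each term below is at most the corresponding term of (1).

**Theorem 1.** *Let $f:\Sigma^*\to\mathcal F$ be computed by an MA of size $s$ over a field $\mathcal F$, and let $k\ge1$. The algorithm learns $f$ with MA hypotheses. It asks $r+1\le\lceil s/k\rceil$ equivalence queries and*

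$$O(rks\log m+|\Sigma|^ks^2)$$

*membership queries, and it performs*

$$O\big(r(m+k\log m)s^2+(s-r(k-1))|\Sigma|^kM(s)\big)$$

*arithmetic operations. The implied constants are absolute.*

*Proof.* **Equivalence queries.** Step 4 adds $rk$ pairs in all. If $r\ge1$, at least one more pair is added, since the first pair of the run comes from Step 2 or Step 3. By Lemma 1, $rk+1\le s$, and this also holds when $r=0$. Therefore

$$r+1\le\lfloor (s-1)/k\rfloor+1=\lceil s/k\rceil.$$

**Membership queries.** The binary searches test $O(rk\log m)$ prefixes $w$, and each test asks at most $s+1$ values $f(wc)$. Every other value used is $f(uc)$ with $u\in\{\varepsilon\}\cup X\cup X\Sigma$ and $c\in T$. As the lists only grow, we may take $X$ and $T$ here to be those of the last stage. There are $O(|\Sigma|s)$ such words $u$ and $O(|\Sigma|^{k-1}s)$ such words $c$.

**Arithmetic operations.** For each counterexample, the vectors $\beta\Lambda^{(w)}$ for all its prefixes $w$ are computed once, in $O(ms^2)$ operations. After that, testing a prefix takes $O(s^2)$ operations, and so does updating the inverse by Lemma 2. Steps 3 and 4 thus cost $O((m+k\log m)s^2)$ per counterexample.

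In Steps 1 and 2 we form the $|\Sigma|$ matrices $\Lambda^{(\sigma)}$. We multiply each of them, and $\beta$, by the matrix whose $O(|\Sigma|^{k-1}s)$ columns are $f(Xc)$, $c\in T$. We also update the inverse at most once. This costs $O(|\Sigma|^kM(s))$ per stage. At most $s-rk$ stages end with a failed check, $r$ stages end with a counterexample, and one stage halts. The number of stages is therefore at most

$$s-r(k-1)+1\le 2\,(s-r(k-1)),$$

and the bound follows. ∎

## 4 Arithmetic Complexity Independent of the Alphabet

For $k=1$ the check is vacuous after the first stage, and we obtain [5, Theorem 3].

**Theorem 2.** *An MA of size $s$ over any field can be learned with EMA hypotheses from at most $s$ equivalence queries and $O((|\Sigma|+\log m)s^2)$ membership queries, using $O(ms^3)$ arithmetic operations.*

*Proof.* Run the algorithm with $k=1$. The query bounds follow from Theorem 1.

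In the first stage $T=\{\varepsilon\}$, and the check only asks whether $f(\varepsilon)=0$. The first column added is $\varepsilon$, whether it comes from Step 2 or Step 3. In all later stages $T=Y$, so (3) holds by (2) and Step 2 can be skipped.

Leave the products $\Lambda^{(\sigma)}=f(X\sigma Y)N^{-1}$ unevaluated, so that $h$ is an EMA. Step 1 then computes only $\beta$, in $O(s^2)$ operations. A vector is multiplied by $\Lambda^{(\sigma)}$ through two vector-matrix products, so Steps 3 and 4 still cost $O(ms^2)$. There are at most $s+1$ stages. ∎

## 5 Optimal Equivalence Query Complexity

As in [5], taking $k$ close to $\log s/\log|\Sigma|$ keeps the running time polynomial. The resulting bound matches the lower bound stated in [5, Theorem 6], which rests on cryptographic assumptions. The learner need not know $s$ to make this choice.

**Theorem 3.** *An MA of size $s\ge2$ can be learned in polynomial time with $O(s\log|\Sigma|/\log s)$ equivalence queries.*

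*Proof.* Facts 1 and 2 concern a single stage, so $k$ may change between stages. In a stage that begins with a table of size $\ell$, use $k=\lceil\log_{|\Sigma|}(\ell+2)\rceil$.

At most $\sqrt s+1$ counterexamples are received while $\ell\le\sqrt s$. Each later one adds at least $\log s/(2\log|\Sigma|)$ pairs. By Lemma 1 the number of equivalence queries is at most

$$\sqrt s+2+\frac{2s\log|\Sigma|}{\log s}=O\!\left(\frac{s\log|\Sigma|}{\log s}\right).$$

The largest value $K$ of $k$ used satisfies $|\Sigma|^K\le|\Sigma|(s+2)$. The words in $X$ have length at most $m+s$, and those in $Y$ have length at most $Ks$. Each of the at most $s+1$ stages therefore takes time polynomial in $s$, $m$ and $|\Sigma|$. ∎
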